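# How Deep Can a Graph Neural Network Be and Still Match Its Tangent Kernel?

Claude

*Autonomous unpublished manuscript*

## Abstract

Qin, Song and Sun [QSS23] asked whether training a wide multi-layer graph neural network (GNN) is equivalent to Graph Neural Tangent Kernel (GNTK) regression, and gave sufficient widths for one layer. We show that for deep node-level regression the equivalence has a sharp threshold. Fix a connected graph and let $\lambda$ be the second largest eigenvalue modulus of its aggregation matrix. Under two nondegeneracy conditions, the critical width of a depth-$L$ ReLU GNN is $\lambda^{-4L}$, up to a factor polynomial in $L$. Above this width, gradient flow follows the kernel at every node and at all times. Below it, the network still cannot tell nodes apart long after the kernel has converged. If a ridge term too small to affect the kernel is added, it never can. We also find the infinite-depth limit of GNTK regression when the slowest mode of the graph is simple. In spite of oversmoothing, the limit is an explicit interpolation rule, and it does not depend on the node features.

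## 1 Introduction

A GNN with $L$ layers sees $L$ hops of its input, so depth is its way of using long-range structure. Each layer also averages over neighbors. This makes the node representations exponentially close to one another, an effect known as oversmoothing [LHW18, OS20a].

The Neural Tangent Kernel (NTK) [JGH18] reduces the training of a wide network to kernel regression. For fully connected ReLU networks, a width polynomial in the depth and in the inverse spectral gap is enough [ADH+19]. The graph version of this kernel [DHS+19] has been used to reason about very deep GNNs [HLD+22, SEG23], which presumes that the kernel still describes the network at large depth. Qin, Song and Sun [QSS23] pose the equivalence problem for multi-layer GNNs and write down a multi-layer node-level kernel. Their equivalence theorems concern a single layer. We ask:

> *At which depths and widths is training a GNN equivalent to solving GNTK regression?*

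For node-level regression, we prove that the equivalence holds at width $m$ up to depth

$$L^*=\tfrac14\log_{1/\lambda}m$$

and fails beyond it. The transition window has length $O(\log\log m)$. For example, if $\lambda=1/2$, each additional layer costs a factor of 16 in width. The failure does not rely on a specially built graph. It is also more than the slowness of deep training, since the kernel is slow too: the network falls behind its own kernel.

The contributions are as follows.

- We prove matching upper and lower bounds on the critical width (Theorem 4.1).
- We compute the infinite-depth limit of node-level GNTK regression (Theorem 4.2).
- As the main tool for the upper bound, we prove a non-asymptotic equivalence theorem at any depth, for both graph-level and node-level regression (Theorem 4.3).

## 2 Related Work

**Networks and kernels.** At fixed depth, kernel dynamics describes the infinite-width limit of very general architectures [YL21]. Quantitative equivalence for fully connected networks appears in [ADH+19], and with regularization in [LSS+20, HLY20]. Widths proportional to the inverse fourth power of the spectral gap are known to suffice for two-layer networks [SY19]. Our Lemmas B.2 and C.1 adapt to graphs the sparse-vector and sign-change estimates of Allen-Zhu, Li and Song [ALS19]. These works give sufficient widths. We show that the fourth power is also necessary for a deep GNN.

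**Graph neural tangent kernels.** The closest work is [QSS23]. Its one-layer bounds are $\widetilde O(N^2n^{10}d\,\varepsilon^{-6}\Lambda_0^{-10})$ at graph level and $\widetilde O(N^{10}d\,\varepsilon^{-6}\Lambda_0^{-10})$ at node level. Huang et al. [HLD+22] show that the node-level kernel approaches a rank-one matrix exponentially fast in the depth. Sabanayagam et al. [SEG23] compute the decay of class separation in the kernel on population block models. Both work at infinite width.

**Oversmoothing.** The bounds of Oono and Suzuki [OS20a] involve products of spectral norms of the weights. At standard initialization these products lose a factor exponential in $L$, so they cannot locate our threshold. Keriven [Ker25] finds spurious near-stationary points for smooth activations under a spectral norm condition. Lemma E.1 keeps the exact rate $\lambda^L$ throughout a large ball around the initialization.

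**Limits of degenerate kernels.** A kernel can degenerate while its predictor keeps a nontrivial limit. This is known for deep fully connected networks [XPS20, RBU23] and for flat limits of Gaussian process regression [BATU23]. Theorem 4.2 identifies such a limit for graphs.

## 3 Graph Neural Tangent Kernel

Let $V$ be a set of $N$ nodes with features $h_0(u)\in\mathbb R^d$ of norm at most 1. A matrix $P$ acts on vector-valued functions on $V$ by $(PF)(u)=\sum_vP(u,v)F(v)$. We write $\operatorname{osc}F=\max_{u,v}\|F(u)-F(v)\|$ and $\sigma(z)=\max\{z,0\}$. The symbol $\circ$ denotes the entrywise product.

### 3.1 Graph Neural Network

**Definition 3.1 (Network).** Given row-stochastic matrices $P_1,\dots,P_L$ and parameters $\theta=(W_1,\dots,W_L,a)$, the network of width $m$ has three operations.

- **Aggregate:** $x_l=P_lh_{l-1}$.
- **Combine:** $z_l(u)=W_lx_l(u)\in\mathbb R^m$ and $h_l(u)=\sqrt{2/m}\,\sigma(z_l(u))$.
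- **ReadOut:** $g_u(\theta)=a^\top h_L(u)$. A *readout* is a vector $q\in\mathbb R^V$ with $\|q\|_1\le1$. Its prediction is $f_q(\theta)=q^\top(g(\theta)-g(\theta_0))$.

The initialization $\theta_0$ has independent standard Gaussian entries. We assume $\|x_1(u)\|\ge\nu>0$ for all $u$.

We subtract the initial output as in [COB19]. This plays the role of the small multiplier in [QSS23]. Taking some $P_l=I$ gives several Combine layers per aggregation. For graph-level regression, $V$ is the disjoint union of the graphs and each readout is uniform on one of them.

**Definition 3.2 (Training).** Given readouts $q_1,\dots,q_n$, labels $Y\in[-1,1]^n$ and a ridge parameter $\gamma\ge0$, let

$$\mathcal L(\theta)=\frac12\sum_{i=1}^n(Y_i-f_{q_i}(\theta))^2+\frac\gamma2\|\theta-\theta_0\|^2 .$$

A gradient flow is a locally absolutely continuous curve with $\theta(0)=\theta_0$ and $\theta'\in-\partial\mathcal L(\theta)$ almost everywhere. Here $\partial$ is the Clarke subdifferential. For a test readout, put $f_{\rm gnn,test}(t)=f_{q_{\rm test}}(\theta(t))$.

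Our results hold simultaneously for all such curves. The case $\gamma=0$ is ordinary training.

### 3.2 Graph Neural Tangent Kernel

For a vector $x$ in a Hilbert space, let $\Phi(x)=\sqrt2\,\sigma(\langle w,x\rangle)$. We view it as a square-integrable function of a standard Gaussian (isonormal) $w$. If $\vartheta$ is the angle between $x$ and $y$, then [CS09]

$$\langle\Phi(x),\Phi(y)\rangle=\langle x,y\rangle+\|x\|\|y\|\,\frac{\sin\vartheta-\vartheta\cos\vartheta}{\pi}.\tag{1}$$

**Definition 3.3 (GNTK).** Put $\bar h_0=h_0$, $\bar x_l=P_l\bar h_{l-1}$ and $\bar h_l(u)=\Phi(\bar x_l(u))$. Let

- $K_l$ and $\Sigma_l$ be the Gram matrices of $\bar h_l$ and $\bar x_l$,
- $\vartheta_l(u,v)$ be the angle between $\bar x_l(u)$ and $\bar x_l(v)$, and $\dot\Sigma_l(u,v)=1-\vartheta_l(u,v)/\pi$.

The GNTK is $\Theta_L$, where

$$\Theta_0=K_0,\qquad \Theta_l=(P_l\Theta_{l-1}P_l^\top)\circ\dot\Sigma_l+K_l.\tag{2}$$

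**Definition 3.4 (GNTK regression).** Let $H_{ij}=q_i^\top\Theta_Lq_j$ and $\Lambda_0=\lambda_{\min}(H)$. When $\Lambda_0>0$, put $\alpha=H^{-1}(q_i^\top\Theta_Lq_{\rm test})_{i\le n}$. The regression predictor and its gradient flow version are

$$f^*_{\rm test}=\alpha^\top Y,\qquad f_{\rm gntk,test}(t)=\alpha^\top(I-e^{-Ht})Y .$$

### 3.3 Notations for Node-Level Regression

For node-level regression, every $P_l$ equals one irreducible, aperiodic, reversible transition matrix $P$. We assume that its second largest eigenvalue modulus $\lambda$ is nonzero, so $0<\lambda<1$. The readout of node $v$ is $\psi_ve_v$, for fixed weights $\psi_v\in(0,1]$. The training nodes are $u_1,\dots,u_n$, with $n\ge2$. We write $f_{\rm gnn}(v,t)$, $f_{\rm gntk}(v,t)$ and $f_L^*(v)$ for the three predictors at $v$.

Mean aggregation is the case $\psi\equiv1$. The weights let us cover sum aggregation and symmetric normalization too. Let $A$ be either of these matrices on a connected graph with self-loops, scaled to have spectral radius 1, and let $\psi$ be its Perron vector. Put $P=\operatorname{diag}(\psi)^{-1}A\operatorname{diag}(\psi)$. By homogeneity of ReLU, the network that aggregates with $A$ and has features $\psi_uh_0(u)$ outputs $\psi_ug_u$.

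**Assumption 3.5.**

1. The vectors $x_1(u)$, $u\in V$, are pairwise linearly independent.
2. Any two training nodes receive different values under some eigenvector of $P$ with eigenvalue $\pm\lambda$.

The first condition is the qualitative form of the separation assumption in [QSS23]. It holds for generic features when $d\ge2$ and the rows of $P$ are distinct.

## 4 Equivalence between GNTK and Deep GNN

### 4.1 The threshold for node-level regression

**Theorem 4.1 (Sharp threshold).** *There is a universal constant $C_0$ with the following property. Given*

- *a fixed graph, features and training nodes satisfying Assumption 3.5,*
- *fixed labels $Y\in[-1,1]^n$,*

*let $L\to\infty$, with a width $m=m(L)$ and a ridge parameter $0\le\gamma\le\lambda^L/L$. Then $f_{\rm gntk}(v,t)-f^*_L(v)\to0$ uniformly over $v\in V$ and $t\ge L\lambda^{-L}$. Moreover, the following limits hold in probability.*

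1. *If $m\ge L^{C_0}\lambda^{-4L}$, then*
$$\sup_{t\ge0}\max_{v\in V}|f_{\rm gnn}(v,t)-f_{\rm gntk}(v,t)|\to0 .$$
2. *If $L^{C_0}\le m\le L^{-C_0}\lambda^{-4L}$, put $T=\lambda^{-L}\min\{m,\lambda^{-4L}/m\}^{1/3}$. Then*
$$\sup_{t\le T}\ \operatorname{osc}\big(f_{\rm gnn}(\cdot,t)/\psi\big)\to0 .$$
*If $\gamma\ge1/T$, the same holds with the supremum over all $t\ge0$.*

Suppose the labels are not a multiple of $(\psi_{u_i})_i$. For mean aggregation this just means that they are not all equal. At time $L\lambda^{-L}$, the network agrees with GNTK regression in case 1. In case 2 it differs from it by a constant, even on the training set.

With $\gamma=\lambda^L/L$, this dichotomy holds at all later times, including $t\to\infty$. Such a ridge changes the kernel predictor by only $o(1)$, by Lemma D.2.

### 4.2 The infinite-depth predictor

Suppose the eigenvectors with eigenvalue $\pm\lambda$ are the multiples of a single $\varphi$. Let

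$$F_{k,u}(s)=\sum_vP^k(u,v)\,\mathbf 1[\varphi(v)\le s]$$

be the distribution function of $\varphi$ after $k$ steps of the random walk from $u$. For $q\in\mathbb R^V$ with zero sum, define

$$\mathcal E(q)=\sum_{k\ge0}\lambda^{-k}\int_{\mathbb R}\Big(\sum_uq_uF_{k,u}(s)\Big)^2ds .$$

The series converges because its $k$-th integral is $O(\lambda^{2k})$.

**Theorem 4.2 (Infinite-depth limit).** *In this setting, under Assumption 3.5, every node $v$ satisfies*

$$\lim_{L\to\infty}f_L^*(v)=\psi_v\sum_{i=1}^n\beta_i(v)\frac{Y_i}{\psi_{u_i}},$$

*where $\beta(v)$ is the unique minimizer of $\mathcal E(e_v-\sum_i\beta_ie_{u_i})$ subject to $\sum_i\beta_i=1$.*

The features do not appear in this rule. The term $k=0$ alone would give piecewise linear interpolation in the spectral coordinate $\varphi$. The other terms also compare the neighborhoods of the nodes. By Theorem 4.1, this is the function that a sufficiently wide deep GNN learns.

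As an example, take mean aggregation on a graph where $\varphi$ is constant on each of two communities, and label one node in each. The span of $1$ and $\varphi$ is invariant under $P$, so $F_{k,u}$ depends only on the community of $u$. The limit therefore gives every node exactly the label of its community, although the node representations have collapsed.

### 4.3 Equivalence at any depth

**Theorem 4.3.** *There is a universal constant $C$ with the following property. Given any network and data as in Definitions 3.1 and 3.2, let*

- *$0<\Lambda\le\min\{\Lambda_0,1\}$,*
- *$q^\circ=q_{\rm test}-\sum_i\alpha_iq_i$ and $\Gamma=1+\|\alpha\|_1+(q^{\circ\top}\Theta_Lq^\circ/\Lambda)^{1/2}$.*

*For $\varepsilon,\delta\in(0,1/10)$, if*

$$m\ge\Big(\frac{2L\log(Nm/\delta)}{\nu}\Big)^C\frac{n^7\Gamma^6}{\varepsilon^6\Lambda^4}\qquad\text{and}\qquad\gamma\le\frac{\varepsilon\Lambda}{C\Gamma\sqrt n},$$

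*then $\sup_{t\ge0}|f_{\rm gnn,test}(t)-f_{\rm gntk,test}(t)|\le\varepsilon$ with probability at least $1-\delta$.*

Since $\alpha^\top H\alpha+q^{\circ\top}\Theta_Lq^\circ=q_{\rm test}^\top\Theta_Lq_{\rm test}\le L+1$, we always have $\Gamma\le3\sqrt{n(L+1)/\Lambda}$. The number of nodes enters explicitly only through its logarithm.

## 5 Overview of Techniques

**Why the exponent is four.** This paragraph gives intuition only. In the last layers, the pre-activations of two nodes differ by about $\lambda^L$, so a fraction $\lambda^L$ of the ReLU gates separates them. Thus $\Lambda_0\approx\lambda^L$, and the kernel solution moves the parameters a distance $\rho\approx\lambda^{-L/2}$.

A movement of size $\rho$ can flip about $(\rho m)^{2/3}$ gates. Each flip changes the *difference* between two outputs by about $\lambda^L/\sqrt m$. The network can therefore separate nodes by at most $\lambda^Lm^{1/6}\rho^{2/3}$. At $\rho=\lambda^{-L/2}$, this reaches 1 exactly when $m=\lambda^{-4L}$.

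**Upper bound.** The gradient of a GNN is an average, over walks in the graph, of products of gated Gaussian matrices. We control all $N^L$ walks at once, at the cost of a factor $L\log N$ in the tail bounds. We then compare the two flows with errors measured relative to $H$, which gives the exact power of $\Lambda_0$.

**Lower bound.** We expand the perturbed network around the gates of one reference node. The main part of the expansion commutes with $P$ and so contracts at the exact rate $\lambda$. The remainder is sparse, and a weighted bootstrap controls it. This proves the bound $\lambda^Lm^{1/6}\rho^{2/3}$ uniformly on the ball of radius $\rho$. Once the mean label is fitted, almost no further decrease of the loss is available inside the ball. The energy identity then stops the flow from leaving in time.

**Spectral gap and limit.** The nonlinearity could in principle cancel the slowest mode of the graph. We exclude this using a matrix inequality between consecutive layers and an exterior power argument. After that, the kernel can be expanded around its rank-one part.

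## 6 Conclusion

For node-level regression, GNTK regression describes a trained ReLU GNN up to depth $\frac14\log_{1/\lambda}m$ and fails beyond it. Where it does apply, large depth leads to an explicit predictor determined by the graph and the labels.

The threshold is proved for gradient flow in the standard NTK scaling, on a fixed graph and without skip connections. For $\gamma=0$ and widths below the threshold, we do not determine what the network does after time $T$.

# Appendix

**Roadmap.** Section A fixes notation and lists the cited tools. Section B studies the initialization. Section C proves Theorem 4.3. Section D bounds the spectral gap and proves Theorem 4.2. Section E proves Theorem 4.1.

## A Notations and Probability Tools

Put $\tau=\log(Nm/\delta)$. We write $X\lesssim X'$ if $X\le(2L\tau/\nu)^CX'$ for a universal $C$. A quantity is *small* if it is at most $(2L\tau/\nu)^{-C}$ for a sufficiently large universal $C$. We always assume that $1/m$ is small. "With high probability" means with probability at least $1-\delta/10$. In inductions over layers we fix the bounds in advance, so hidden factors do not accumulate. The letters $c,C$ denote positive constants that may change from line to line.

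By (1), $\Phi$ preserves norms and $\langle\Phi(x),\Phi(y)\rangle\ge\langle x,y\rangle$. Hence $\Phi$ is 1-Lipschitz.

We use the Chernoff bound and the following standard inequalities (see [Ver18]). Each holds with probability at least $1-2e^{-t}$.

- **Bernstein.** For $t\le m$, an average of $m$ i.i.d. variables of subexponential norm at most $K$ is within $CK\sqrt{t/m}$ of its mean.
- **Hanson–Wright.** For $t\le m$, a fixed matrix $X$ and a standard Gaussian $w\in\mathbb R^m$, we have $|w^\top Xw-\operatorname{tr}X|\le C\|X\|\sqrt{mt}$.
- **Gaussian matrices.** A $k\times k'$ standard Gaussian matrix has norm at most $C(\sqrt k+\sqrt{k'}+\sqrt t)$.

**Lemma A.1 ([OS20b, Corollary I.2]).** *Let $y_1,\dots,y_n$ be unit vectors with $\|y_i\pm y_j\|\ge\delta_0$ for all $i\ne j$. The matrix with entries $\langle y_i,y_j\rangle\Pr[\langle w,y_i\rangle\ge0,\langle w,y_j\rangle\ge0]$ has smallest eigenvalue at least $\delta_0/(100n^2)$.*

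**Gradient flow.** Let $F$ be locally Lipschitz and semialgebraic. Along any absolutely continuous curve, at almost every time, $\frac{d}{dt}F(\theta)=\langle G,\theta'\rangle$ for all $G\in\partial F(\theta)$ [DDKL20, Theorem 5.8].

Write $\Delta=\theta-\theta_0$ and $r_i=Y_i-f_{q_i}(\theta)$. Together with Clarke's chain rule [Cla83], this gives for almost every $t$ a matrix $J$ with rows $J_i\in\partial f_{q_i}(\theta)$ such that

$$\theta'=J^\top r-\gamma\Delta,\qquad r'=-J\theta',\qquad \frac{d}{dt}\mathcal L=-\|\theta'\|^2.\tag{3}$$

In particular $\|r\|\le\|Y\|\le\sqrt n$. Flows exist because $\partial\mathcal L$ is upper semicontinuous with nonempty compact convex values. The last identity in (3) excludes blow-up in finite time.

## B Concentration Results at Initialization

All quantities in this section are evaluated at $\theta_0$. Let $D_l(u)=\operatorname{diag}(\mathbf 1[z_l(u)>0])$.

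**Lemma B.1.** *For $l\ge1$, the norms of $\bar x_l(u)$ and $\bar h_l(u)$ lie in $[\nu/2,1]$. With high probability, the following hold for all $1\le l\le L$ and $u,v\in V$.*

1. *The Gram matrices of $x_l$ and $h_l$ differ entrywise from $\Sigma_l$ and $K_l$ by $\lesssim m^{-1/2}$. In particular, $\|x_l(u)\|,\|h_l(u)\|\in[\nu/4,2]$.*
2. *The overlap $O_l(u,v)=\frac2m\operatorname{tr}(D_l(u)D_l(v))$ satisfies $|O_l(u,v)-\dot\Sigma_l(u,v)|\lesssim m^{-1/4}$.*
3. *For every $b\ge0$, $\#\{i:|z_l(u)_i|\le b\}\lesssim mb+1$.*

*Proof.* **Norms.** The upper bound is immediate. For the lower bound, let $y_1$ be the constant function 1 and let $y_{l+1}=\Phi(y_l)$. These are unit vectors, and $\langle\bar h_1(u),y_1\rangle=\|x_1(u)\|/\sqrt\pi\ge\nu/2$. Both averaging and $\Phi$ preserve this lower bound on the inner product.

**Error growth under aggregation.** Let $c_l$ be the smallest cosine between the vectors $\bar h_l(u)$. It is nonnegative for $l\ge1$, so averaging does not decrease it. The right side of (1) is increasing in the cosine. It gives $c_2\ge1/\pi$ and

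$$1-c_{l+1}\le(1-c_l)-c(1-c_l)^{3/2}.$$

Hence $1-c_l\le C/l^2$. Define

$$A_l=\max_u\frac{\big(\sum_vP_{l+1}(u,v)\|\bar h_l(v)\|\big)^2}{\|\bar x_{l+1}(u)\|^2}\ge1 .$$

We have $A_1\le4/\nu^2$ and $A_l\le1/c_l$ for $l\ge2$. Therefore $\prod_lA_l\lesssim1$.

Measure the error in each Gram entry relative to the product of the two limiting norms. Let $\varepsilon_l$ be the largest such error for $h_l$. The largest error for $x_{l+1}$ is then at most $A_l\varepsilon_l$.

**Error growth under ReLU.** As a function of $(\langle x,y\rangle,\|x\|^2,\|y\|^2)$, the right side of (1) has partial derivatives

$$1-\frac\vartheta\pi,\qquad\frac{\|y\|\sin\vartheta}{2\pi\|x\|},\qquad\frac{\|x\|\sin\vartheta}{2\pi\|y\|}.$$

Integrate along the segment between two $2\times2$ Gram matrices and use $\sin\vartheta\le\vartheta$. This shows that a relative error $e\le1/2$ becomes at most $(1+Ce)e$. Bernstein's inequality, conditionally on the earlier layers, now gives

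$$\varepsilon_1\le C\sqrt{\tau/m},\qquad\varepsilon_{l+1}\le(1+CA_l\varepsilon_l)A_l\varepsilon_l+C\sqrt{\tau/m}.$$

As long as $CA_l\varepsilon_l\le1/L$, this yields $\varepsilon_{l+1}\le3CL\sqrt{\tau/m}\prod_jA_j$. Since $1/m$ is small, the condition persists. This proves part 1.

Part 2 follows from conditional concentration of the overlap, part 1, and the $\frac12$-Hölder continuity of $\arccos$.

For part 3, each coordinate lies in $[-b,b]$ with conditional probability at most $4b/\nu$. Apply the Chernoff bound at $b=1/m,2/m,\dots,1$. ∎

A *path* is any $p\in V^L$. Given a path, define

$$M_l=\sqrt{2/m}\,D_l(p_l)W_l,\qquad Q_{l,j}=M_l\cdots M_{j+1},\qquad B_{l,j}=\frac1{\sqrt m}W_lQ_{l-1,j}.$$

Here $j\ge1$, $Q_{j,j}=I$ and $W_{L+1}=a^\top$. Thus $B_{l,j}$ is defined for $1\le j<l\le L+1$.

**Lemma B.2.** *There is $1\le C_B\lesssim1$ such that, with high probability, for all paths, all indices, and all sets $S$ of rows and $S'$ of columns,*

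$$\|Q_{l,j}\|\le C_B,\qquad\|(B_{l,j})_{S\times S'}\|\le C_B\sqrt{(|S|+|S'|)/m}.$$

*Proof.* Suppose $y$ is determined by $W_1,\dots,W_{l-1}$. By the symmetry $w\mapsto-w$, the conditional mean of $\|M_ly\|^2$ is at most $\|y\|^2$. By Bernstein's inequality, $\|M_ly\|^2\le(1+1/L)\|y\|^2$ except with probability $2e^{-cm/L^2}$. So a fixed unit vector $y$ has $\|Q_{l,j}y\|\le2$ except with probability $2Le^{-cm/L^2}$.

Let $k=\lfloor c'm/(L^2\tau)\rfloor$ with $c'$ a sufficiently small constant. Take $\frac12$-nets of the unit spheres of all $k$-dimensional coordinate subspaces. They have at most $(5m)^k$ points in total. A union bound over these points, the $N^L$ paths and the indices shows that any $k$ columns of $Q_{l,j}$ have norm at most 4. Splitting the columns into blocks gives $\|Q_{l,j}\|\le4\sqrt{\lceil m/k\rceil}\lesssim1$.

Conditionally on $W_1,\dots,W_{l-1}$, the rows of $(W_lQ_{l-1,j})_{S\times S'}$ are i.i.d. centered Gaussian vectors with covariance at most $\|Q_{l-1,j}\|^2I$. Apply the Gaussian matrix bound with $t=C(|S|+|S'|+L)\tau$, and take a union bound over $S$, $S'$, paths and indices. ∎

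Let $\mathbb E_p$ denote expectation over the walk with $p_{j-1}\sim P_j(p_j,\cdot)$. Put $b_l=Q_{L,l}^\top a=\sqrt m\,B_{L+1,l}^\top$. When no pre-activation vanishes, backpropagation gives, with $p_L=u$,

$$\nabla_{W_l}g_u=\mathbb E_p\Big[\sqrt{2/m}\,D_l(p_l)\,b_l\,x_l(p_l)^\top\Big],\qquad\nabla_ag_u=h_L(u).\tag{4}$$

**Lemma B.3.** *There is $\varepsilon_0\lesssim m^{-1/4}$ such that, with high probability, $|\langle\nabla g_u,\nabla g_v\rangle-\Theta_L(u,v)|\le\varepsilon_0$ for all $u,v$.*

*Proof.* Let $p,p'$ be independent walks from $u,v$. Unrolling (2) gives

$$\Theta_L(u,v)=K_L(u,v)+\sum_{l=1}^L\mathbb E_{p,p'}\Big[\Sigma_l(p_l,p_l')\prod_{j=l}^L\dot\Sigma_j(p_j,p_j')\Big].$$

Fix $p,p',l$, and use primes for quantities along $p'$. Put $X_l=2D_l(p_l)D_l(p_l')$ and $X_j=M_jX_{j-1}M_j'^\top$ for $j>l$. By (4), the corresponding term of the finite-width kernel is

$$\langle x_l(p_l),x_l(p'_l)\rangle\cdot\frac1m a^\top X_La .$$

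Lemma B.2 gives $\|X_j\|\lesssim1$. If $w_i$ are the rows of $W_j$, then

$$\operatorname{tr}X_j=\frac2m\sum_iD_j(p_j)_{ii}\,D_j(p'_j)_{ii}\;w_i^\top X_{j-1}w_i .$$

Each $w_i$ is independent of $X_{j-1}$. Apply the Hanson–Wright inequality with $t=CL\tau$ to all rows, layers and pairs of paths. We obtain

$$\Big|\frac{\operatorname{tr}X_j}m-O_j(p_j,p'_j)\frac{\operatorname{tr}X_{j-1}}m\Big|\lesssim m^{-1/2},\qquad\frac{|a^\top X_La-\operatorname{tr}X_L|}m\lesssim m^{-1/2}.$$

Also $\frac1m\operatorname{tr}X_l=O_l(p_l,p_l')$, and all overlaps are at most $1+1/L$. Hence $\frac1ma^\top X_La$ differs from $\prod_{j\ge l}O_j(p_j,p_j')$ by $\lesssim m^{-1/2}$. Lemma B.1 finishes the proof. ∎

## C Equivalence Results

We work on the events of Section B. A tilde marks a quantity evaluated at a point $\theta$, and $\Delta$ marks its change from $\theta_0$.

### C.1 Bounding the perturbation

**Lemma C.1.** *Let $\rho\ge1$ and suppose $\omega=\rho/\sqrt m$ is small. The following hold for all $\theta$ with $\|\theta-\theta_0\|<\rho$ and all $l,u$.*

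1. *$\|\Delta z_l(u)\|\lesssim\rho$ and $\|\Delta h_l(u)\|\lesssim\omega$.*
2. *The set $I_l(u)=\{i:\tilde z_l(u)_i\,z_l(u)_i\le0\}$ has size $\lesssim m\omega^{2/3}$.*
3. *Every $G\in\partial g_u(\theta)$ satisfies $\|G-\nabla g_u(\theta_0)\|\le\eta$, where $\eta\lesssim\omega^{1/3}$.*

*Proof.* **Forward pass.** Put $\xi_l=\sigma(\tilde z_l)-\sigma(z_l)-D_l\Delta z_l$ at each node. The vector $\xi_l(u)$ is supported on $I_l(u)$ and is bounded entrywise by $|\Delta z_l(u)|$. Unrolling the layers, with $p_l=u$, gives

$$\Delta z_l(u)=\Delta W_l\tilde x_l(u)+\sqrt2\sum_{j<l}\mathbb E_p\Big[B_{l,j}\big(D_j(p_j)\Delta W_j\tilde x_j(p_j)+\xi_j(p_j)\big)\Big].\tag{5}$$

Set $\rho_1=12LC_B\rho$ and $\rho_2=3\rho+2LC_B(3\rho+\rho_1)$.

Every $i\in I_l(u)$ has $|z_l(u)_i|\le\omega^{2/3}$ or $|\Delta z_l(u)_i|>\omega^{2/3}$. By Lemma B.1(3), there is $s\lesssim m\omega^{2/3}$ such that $\|\Delta z_l(u)\|\le\rho_2$ implies $|I_l(u)|\le s$. As $\omega$ is small, $2LC_B\sqrt{s/m}\le1/4$.

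Assume inductively that, at every node, $\|\tilde x_j\|\le3$ for $j\le l$, while $\|\xi_j\|\le\rho_1$ and $|I_j|\le s$ for $j<l$. Then (5) and Lemma B.2 give $\|\Delta z_l(u)\|\le\rho_2$, and so $|I_l(u)|\le s$. Restricting (5) to the coordinates in $I_l(u)$ gives

$$\|\xi_l(u)\|\le3\rho+6LC_B\rho+2LC_B\sqrt{s/m}\,\rho_1\le\rho_1 .$$

Finally, $\|\Delta h_l(u)\|\le\sqrt{2/m}\,\rho_2\le1$, so $\|\tilde x_{l+1}\|\le3$. This proves parts 1 and 2.

**Backward pass.** By part 1, no $\tilde x_l(u)$ vanishes in the ball. So pre-activations vanish only on a null set of parameters, and (4) holds off this set. The Clarke subdifferential is the convex hull of limits of gradients taken outside any given null set [Cla83]. It therefore suffices to bound the change in (4).

Fix a path and put $\chi_l=(\tilde D_l-D_l)\tilde b_l$. This vector is supported on $I_l(p_l)$. Unrolling backwards gives

$$\Delta b_j=Q_{L,j}^\top\Delta a+\sum_{l=j+1}^L\Big(\sqrt2\,B_{l,j}^\top\chi_l+\sqrt{2/m}\;Q_{l-1,j}^\top\Delta W_l^\top\tilde D_l\tilde b_l\Big).\tag{6}$$

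By Lemma B.2, $\|b_l\|\lesssim\sqrt m$, and the restriction of $b_j$ to $I_j(p_j)$ has norm $\lesssim\sqrt m\,\omega^{1/3}$. If $\|\Delta b_l\|\le\sqrt m$ for all $l>j$, the terms of (6) that contain $\Delta a$ or $\Delta W_l$ have total norm $\lesssim\rho$. Choose $\rho_3\lesssim\sqrt m\,\omega^{1/3}$ so that $\rho_3/2$ bounds the sum of these last two quantities.

Assume inductively that $\|\chi_l\|\le\rho_3$ and $\|\Delta b_l\|\le\sqrt m$ for $l>j$. Restricting (6) to $I_j(p_j)$ gives

$$\|\chi_j\|\le\rho_3/2+2LC_B\sqrt{s/m}\,\rho_3\le\rho_3 .$$

Without the restriction, (6) gives $\|\Delta b_j\|\le(1+2LC_B)\rho_3\le\sqrt m$. This closes the induction.

We conclude that $\|\tilde D_l\tilde b_l-D_lb_l\|\lesssim\sqrt m\,\omega^{1/3}$ along every path. Substituting this and part 1 into (4) proves part 3. ∎

### C.2 Proof of Theorem 4.3

Take $\rho=8\sqrt{n/\Lambda}$ in Lemma C.1, and put

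$$\varepsilon'=\eta\sqrt{n/\Lambda}+n\varepsilon_0/\Lambda\ \lesssim\ \frac{n^{2/3}}{\Lambda^{2/3}m^{1/6}}+\frac n{\Lambda m^{1/4}} .$$

The width assumption makes $\omega$ small. It also gives $\Gamma\sqrt n\,\varepsilon'\le c\varepsilon$ for a constant $c$ as small as we need. In particular $\varepsilon'\le1/20$.

Let $J_0$ be the Jacobian of the training predictions at $\theta_0$, and write $\|y\|_H^2=y^\top Hy$. Inside the ball, $\|J_0J_0^\top-H\|\le\varepsilon'\Lambda$ and $\|J-J_0\|\le\varepsilon'\sqrt\Lambda$. Therefore

$$|y^\top(JJ^\top-H)y'|\le5\varepsilon'\|y\|_H\|y'\|_H\quad\text{for all }y,y'.\tag{7}$$

Both $JJ^\top$ and $J_0J_0^\top$ have smallest eigenvalue at least $\Lambda/2$. By the mean value theorem for Lipschitz functions [Cla83], each $g_u$ is within $\eta\rho$ of its linearization at $\theta_0$.

**Step 1: the flow stays in the ball.** Before the exit time, (3) gives

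$$(\|r\|^2)'=-2\|J^\top r\|^2+2\gamma\langle J^\top r,\Delta\rangle\le-\tfrac\Lambda2\|r\|^2+\gamma^2\rho^2 .$$

Hence $\|r(t)\|\le\sqrt n\,e^{-\Lambda t/4}+\gamma\rho\sqrt{2/\Lambda}$.

Use the subscripts $\parallel$ and $\perp$ for the projections onto the row space of $J_0$ and its complement. We have $\Delta_\perp'=((J-J_0)^\top r)_\perp-\gamma\Delta_\perp$. So

$$\|\Delta_\perp(t)\|\le\varepsilon'\sqrt\Lambda\int_0^te^{-\gamma(t-s)}\|r(s)\|\,ds\le2\varepsilon'\rho.\tag{8}$$

The vector of training predictions has norm at most $2\sqrt n$. Thus

$$\|\Delta_\parallel\|\le\sqrt{2/\Lambda}\,\|J_0\Delta\|\le\sqrt{2/\Lambda}\,(2\sqrt n+\varepsilon'\sqrt\Lambda\rho).$$

Together these give $\|\Delta\|\le0.6\rho$. The flow never exits.

**Step 2: training predictions.** Let $\bar r=e^{-Ht}Y$ and $y=r-\bar r$. Then $y'=-Hy-(JJ^\top-H)r+\gamma J\Delta$. By (7),

$$\tfrac12(\|y\|^2)'\le-\tfrac34\|y\|_H^2+\|y\|_H\big(5\varepsilon'\|\bar r\|_H+2\gamma\rho\big).$$

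It follows that $(\|y\|^2)'\le-\frac\Lambda2\|y\|^2+C(\varepsilon'^2\|\bar r\|_H^2+\gamma^2\rho^2)$. Since $\int_0^\infty\|\bar r\|_H^2\,dt\le n/2$, at all times

$$\|y\|\le C\sqrt n\,(\varepsilon'+\gamma/\Lambda).\tag{9}$$

**Step 3: test prediction.** By definition, $\|q^\circ\|_1\le\Gamma$, $q^{\circ\top}\Theta_Lq^\circ\le\Gamma^2\Lambda$, and $q_i^\top\Theta_Lq^\circ=0$ for all $i$. Let $G=\nabla f_{q^\circ}(\theta_0)$. Lemma B.3 gives $\|G\|\le\Gamma\sqrt{2\Lambda}$ and $\|J_0G\|\le\Gamma\varepsilon'\Lambda$. The second bound implies $\|G_\parallel\|\le\Gamma\varepsilon'\sqrt{2\Lambda}$. Using (8),

$$|f_{q^\circ}(\theta(t))|\le\|G\|\|\Delta_\perp\|+\|G_\parallel\|\rho+\Gamma\eta\rho\le C\Gamma\sqrt n\,\varepsilon'.$$

Finally, $f_{\rm gnn,test}-f_{\rm gntk,test}=f_{q^\circ}-\alpha^\top y$. By (9), its absolute value is at most $C\Gamma\sqrt n(\varepsilon'+\gamma/\Lambda)\le\varepsilon$. ∎

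## D Spectral Gap and Infinite-Depth Limit

We now use the setting of Section 3.3. From here on, multiplicative constants may depend on the fixed graph, features and training set. Exponents remain universal. Fix the reference node $o=u_1$, and let $\mu$ be the stationary distribution of $P$.

Reversibility gives, for every $F$ and every zero-sum $q$,

$$\operatorname{osc}(P^kF)\le C\lambda^k\operatorname{osc}F,\qquad\|(P^\top)^kq\|_1\le C\lambda^k\|q\|_1.\tag{10}$$

The quantity $\mathcal V(F)=\sum_{u,v}\mu_u\mu_v\|F(u)-F(v)\|^2$ satisfies $\mathcal V(PF)\le\lambda^2\mathcal V(F)$, and $\Phi$ does not increase it. So $\operatorname{osc}\bar x_l$ and $\operatorname{osc}\bar h_l$ are $O(\lambda^l)$. The norms are at least $\nu/2$, so also $\vartheta_l=O(\lambda^l)$.

Let $\varphi_0=1,\varphi_1,\dots,\varphi_{N-1}$ be an eigenbasis of $P$, orthonormal in $L^2(\mu)$, with eigenvalues $\lambda_j$. Order it so that $|\lambda_j|=\lambda$ exactly for $1\le j\le k_0$.

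### D.1 The slowest modes survive

**Lemma D.1.** *Under Assumption 3.5(1), there are a number $\Omega_{00}>0$ and a Euclidean norm $\|\cdot\|_*$ on $\mathbb R^{k_0}$ such that*

$$K_l(u,v)=\Omega_{00}+O(\lambda^l),\qquad\vartheta_l(u,v)=\Big\|\big(\lambda_j^l(\varphi_j(u)-\varphi_j(v))\big)_{j=1}^{k_0}\Big\|_*+o(\lambda^l).$$

*Proof.* Write $\bar h_l(u)=\sum_j\varphi_j(u)y_{l,j}$, and let $\hat K_l$ be the Gram matrix of the vectors $y_{l,j}$. By (1), $K_l=PK_{l-1}P^\top+O(\lambda^{3l})$. In the eigenbasis this reads

$$\hat K_l(j,j')=\lambda_j\lambda_{j'}\hat K_{l-1}(j,j')+O(\lambda^{3l}).$$

Consequently $\|y_{l,j}\|=o(\lambda^l)$ for $j>k_0$. For $0\le j,j'\le k_0$, the sequence $(\lambda_j\lambda_{j'})^{-l}\hat K_l(j,j')$ has summable increments and converges to a limit $\Omega_{jj'}$. Also $\hat K_l(0,0)=\Omega_{00}+O(\lambda^{3l})$, which gives the formula for $K_l$.

We show that the positive semidefinite matrix $\Omega$ is nonsingular.

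**Step 1: $K_l\succ0$ for every $l\ge1$.** Suppose the $\bar x_l(u)$ are pairwise linearly independent. Then the functions $w\mapsto\sigma(\langle w,\bar x_l(u)\rangle)$ have their kinks on distinct hyperplanes, so they are linearly independent. The rows of $P$ are distinct by Assumption 3.5(1), and distinct probability vectors are not proportional. Hence the $\bar x_{l+1}(u)$ are again pairwise linearly independent.

**Step 2: a lower bound from one layer to the next.** The map $\iota(y)=\sqrt2\,\mathbf 1[\langle w,\bar x_l(o)\rangle>0]\langle w,y\rangle$ is a linear isometry. Differentiating (1) gives, with $\vartheta=\vartheta_l(u,o)$,

$$\iota^*\bar h_l(u)=\Big(1-\frac\vartheta\pi\Big)\bar x_l(u)+\frac{\sin\vartheta}\pi\,\frac{\|\bar x_l(u)\|}{\|\bar x_l(o)\|}\,\bar x_l(o).$$

The adjoint $\iota^*$ is a contraction. So, with $\hat P=\operatorname{diag}(\lambda_j)$, there are matrices $\Xi_l=I+O(\lambda^l)$ such that

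$$\hat K_l\succeq(\Xi_l\hat P)\,\hat K_{l-1}\,(\Xi_l\hat P)^\top .$$

**Step 3: determinants.** Fix a large $l_0$, and put $U_l=(\Xi_l\hat P)\cdots(\Xi_{l_0+1}\hat P)$. Steps 1 and 2 give $\hat K_l\succeq cU_lU_l^\top$, with $c>0$ independent of $l$. Write $\det_0$ for the leading principal minor of order $k_0+1$. By the Cauchy–Binet formula,

$$\det\nolimits_0\hat K_l\ge c^{k_0+1}(\det\nolimits_0U_l)^2 .$$

The number $\det_0U_l$ is the first diagonal entry of the exterior power $\wedge^{k_0+1}U_l$. The matrix $\wedge^{k_0+1}\hat P$ is diagonal, with norm $\lambda^{k_0}$ and first entry $\pm\lambda^{k_0}$. Moreover $\wedge^{k_0+1}\Xi_l=I+O(\lambda^l)$. Expanding the product gives, for $l_0$ large enough,

$$|\det\nolimits_0U_l|\ge\lambda^{k_0(l-l_0)}\Big(2-\prod_{l'>l_0}(1+C\lambda^{l'})\Big)\ge\tfrac12\lambda^{k_0(l-l_0)}.$$

Thus $\det\Omega=\lim_l\lambda^{-2k_0l}\det_0\hat K_l>0$.

**Step 4: angles.** We have

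$$\bar x_l(u)=y_{l-1,0}+\sum_{j=1}^{k_0}\lambda_j^l\varphi_j(u)\cdot\lambda_j^{-(l-1)}y_{l-1,j}+o(\lambda^l).$$

Up to $O(\lambda^{2l})$, the angle $\vartheta_l(u,v)$ is the norm of the component of $\bar x_l(u)-\bar x_l(v)$ orthogonal to $y_{l-1,0}$, divided by $\|y_{l-1,0}\|$. The claim follows with $\|y\|_*^2=y^\top\Omega'y/\Omega_{00}$, where $\Omega'\succ0$ is the Schur complement of $\Omega_{00}$ in $\Omega$. ∎

### D.2 Bounds for the spectral gap

**Lemma D.2.** *Under Assumption 3.5, $c\lambda^L\le\Lambda_0\le CL\lambda^L$ for all large $L$. With $\Lambda=c\lambda^L$, every test node has $\Gamma=O(\sqrt L)$.*

*Proof.* By (2) and the Schur product theorem, $\Theta_L\succeq\Sigma_L\circ\dot\Sigma_L$. By Lemma D.1 and Assumption 3.5(2), the angles $\vartheta_L(u_i,u_j)$ with $i\ne j$ are of order $\lambda^L$. Lemma A.1 now gives the lower bound on $\Lambda_0$.

Next, rewrite (2) as $\Theta_l=P\Theta_{l-1}P^\top+R_l$, where

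$$R_0=K_0,\qquad R_l=K_l-\tfrac1\pi(P\Theta_{l-1}P^\top)\circ\vartheta_l .$$

The entries of $\Theta_l$ are at most $l+1$ in absolute value. So $R_l=\Omega_{00}\mathbf 1\mathbf 1^\top+O((l+1)\lambda^l)$. Summing these errors and substituting the result back gives

$$\Theta_l=\Omega_{00}\,l\,\mathbf 1\mathbf 1^\top+O(1),\qquad R_l=\Omega_{00}\mathbf 1\mathbf 1^\top-\frac{\Omega_{00}}\pi\,l\,\vartheta_l+O(\lambda^l).\tag{11}$$

We also have

$$q^\top\Theta_Lq'=\sum_{k=0}^Lq^\top P^kR_{L-k}(P^\top)^kq'.\tag{12}$$

If $q$ has zero sum, the constant part of $R_{L-k}$ drops out. Then (10) gives

$$|q^\top\Theta_Lq'|\le C\|q\|_1\|q'\|_1\cdot\begin{cases}L\lambda^L&\text{if }q'\text{ also has zero sum},\\ L^2\lambda^L&\text{for any }q'.\end{cases}\tag{13}$$

Taking $q=q'=e_{u_1}-e_{u_2}$ gives the upper bound on $\Lambda_0$.

For a test node $v$, let $\alpha^0=(\psi_v/\psi_o,0,\dots,0)$. The vector $q^\circ$ is $\Theta_L$-orthogonal to the training readouts, so

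$$q^{\circ\top}\Theta_Lq^\circ+\|\alpha-\alpha^0\|_H^2=\psi_v^2(e_v-e_o)^\top\Theta_L(e_v-e_o)=O(L\lambda^L).$$

Dividing by $\Lambda$ gives $\Gamma=O(\sqrt L)$. ∎

### D.3 Proof of Theorem 4.2

Here $k_0=1$. Lemma D.1 says that $\lambda^{-l}\vartheta_l$ converges to a positive multiple of the matrix $\mathsf D(u,v)=|\varphi(u)-\varphi(v)|$.

Let $q,q'$ have zero sum. After division by $L\lambda^L$, the $k$-th term of (12) is $O(\lambda^k)$, uniformly in $L$. By (11), it converges to a fixed positive multiple of $-\lambda^{-k}q^\top P^k\mathsf D(P^\top)^kq'$. The identity $|x-y|=\int(\mathbf 1[x\le s]-\mathbf 1[y\le s])^2ds$ gives

$$-q^\top P^k\mathsf D(P^\top)^kq'=2\int\Big(\sum_uq_uF_{k,u}(s)\Big)\Big(\sum_uq'_uF_{k,u}(s)\Big)ds .$$

By dominated convergence, there is $c_*>0$ such that

$$\frac{q^\top\Theta_Lq'}{L\lambda^L}\to c_*\,\mathcal E(q,q'),\tag{14}$$

where $\mathcal E(\cdot,\cdot)$ is the bilinear form of $\mathcal E$.

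Let $\mathcal Z$ be the space of zero-sum vectors supported on the training nodes. Since $\varphi$ is injective on these nodes, the term $k=0$ already makes $\mathcal E$ positive definite on $\mathcal Z$. This proves that $\beta(v)$ exists and is unique.

Put $\beta_i^L=\alpha_i\psi_{u_i}/\psi_v$, so that $f_L^*(v)=\psi_v\sum_i\beta_i^LY_i/\psi_{u_i}$. Decompose

$$q^\circ/\psi_v=e_v-\sum_i\beta^L_ie_{u_i}=t_Le_o+(e_v-e_o-y_L),\qquad t_L=1-\sum_i\beta_i^L,\quad y_L\in\mathcal Z .$$

Lemma D.2 gives $\|y_L\|=O(\sqrt L)$. This vector $q^\circ/\psi_v$ is $\Theta_L$-orthogonal to $e_o$, so (11) and (13) give $t_L=O(L^{3/2}\lambda^L)$. It is also orthogonal to every $q'\in\mathcal Z$. Hence

$$\frac{(e_v-e_o-y_L)^\top\Theta_Lq'}{L\lambda^L}=-\frac{t_L\,e_o^\top\Theta_Lq'}{L\lambda^L}\to0 .$$

This is a linear system for $y_L\in\mathcal Z$. By (14), its coefficients converge to those of the nonsingular system

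$$\mathcal E(e_v-e_o-y,q')=0\quad\text{for all }q'\in\mathcal Z .$$

These are the normal equations for $\beta(v)$, with $\sum_i\beta_i(v)e_{u_i}=e_o+y$. Therefore $\beta^L\to\beta(v)$. ∎

## E The Threshold

We take $\delta=1/m$. The symbol $\lesssim$ now hides a graph-dependent constant times a universal power of $L\log m$.

### E.1 Oversmoothing in a ball around the initialization

**Lemma E.1.** *With high probability the following holds. If $\rho\ge1$ and $\omega=\rho/\sqrt m$ is small, then every $\theta$ with $\|\theta-\theta_0\|<\rho$ satisfies*

$$\operatorname{osc}\tilde h_L\lesssim\lambda^L,\qquad\operatorname{osc}\big(g(\theta)-g(\theta_0)\big)\lesssim\lambda^Lm^{1/6}\rho^{2/3}.$$

*Proof.* **Step 1: initialization.** Condition on the layers before $l$, and put $y=x_l(u)-x_l(v)$. Then $\|h_l(u)-h_l(v)\|^2$ is an average of $m$ independent terms. Each is at most $2\langle w_i,y\rangle^2$, and each has mean at most $\|y\|^2$ because $\Phi$ is 1-Lipschitz. Bernstein's inequality gives $\mathcal V(h_l)\le(1+1/L)\lambda^2\mathcal V(h_{l-1})$. Together with Gaussian tail bounds, this shows that with high probability

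$$\operatorname{osc}h_l\lesssim\lambda^l,\qquad\max_{u,v}\|z_l(u)-z_l(v)\|_\infty\lesssim\lambda^l.\tag{15}$$

**Step 2: one set of gates for all nodes.** From now on $D_l=D_l(o)$, and $Q_{l,j}$ and $B_{l,j}$ refer to the constant path at $o$. Define

$$\zeta_l(u)=\sigma(\tilde z_l(u))-\sigma(z_l(u))-D_l\,\Delta z_l(u).$$

Let $S_l$ consist of all the sets $I_l(u)$, together with the coordinates $i$ where the sign of $z_l(u)_i$ depends on $u$. Every $\zeta_l(u)$ is supported on $S_l$. By (15), a coordinate of the second kind has $|z_l(o)_i|\lesssim\lambda^l$. Lemmas B.1(3) and C.1(2) therefore give

$$\sqrt{(|S_l|+1)/m}\lesssim s_l:=\lambda^{l/2}+\omega^{1/3}.$$

Note that $s_l$ decreases with $l$.

The function $t\mapsto\sigma(t)-(D_l)_{ii}t$ is 1-Lipschitz. We apply this once to the two parameter values at one node, and once to two nodes at the same parameter value. With Lemma C.1(1) and (15), this gives

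$$\operatorname{osc}\zeta_l\lesssim\rho,\qquad\operatorname{osc}\zeta_l\lesssim\operatorname{osc}\big((\Delta z_l)_{S_l}\big)+\sqrt m\,s_l\lambda^l.\tag{16}$$

The matrices $D_l$, $Q_{l,j}$ and $B_{l,j}$ are the same at all nodes, so they commute with $P$. Writing $E_j=D_j\Delta W_j\tilde x_j+\zeta_j$, we obtain the exact identities

$$\Delta h_l=\sqrt{2/m}\sum_{j\le l}P^{l-j}Q_{l,j}E_j,\tag{17}$$

$$\Delta z_l=\Delta W_l\tilde x_l+\sqrt2\sum_{j<l}P^{l-j}B_{l,j}E_j,\tag{18}$$

$$\Delta g=\Delta a^\top\tilde h_L+\sqrt2\sum_{j\le L}P^{L-j}B_{L+1,j}E_j.\tag{19}$$

**Step 3: bootstrap.** Put

$$X=\max_{0\le l\le L}\lambda^{-l}\operatorname{osc}\tilde h_l,\qquad Z=\max_{1\le l\le L}\lambda^{-l}s_l\operatorname{osc}\zeta_l .$$

By (10), $\operatorname{osc}\tilde x_j\lesssim\lambda^jX$. Apply (10), (15) and Lemma B.2 to (17), using $s_j\ge\omega^{1/3}$. This gives $X\lesssim1+\omega X+Z/(\sqrt m\,\omega^{1/3})$. Since $\omega$ is small,

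$$X\lesssim1+\frac Z{\sqrt m\,\omega^{1/3}},\qquad\text{and so}\qquad\rho X\lesssim\rho+\omega^{2/3}Z.\tag{20}$$

For $j<l$, Lemma B.2 gives $\|(B_{l,j})_{S_l\times S_j}\|\lesssim s_j$. The same bound holds for $B_{L+1,j}$ restricted to the columns $S_j$. Thus (18) and (19) yield

$$\operatorname{osc}\big((\Delta z_l)_{S_l}\big)\lesssim\lambda^l(\rho X+Z),\qquad\operatorname{osc}\Delta g\lesssim\lambda^L(\rho X+Z).\tag{21}$$

We bound the terms defining $Z$ in two cases.

- If $\lambda^l>\omega^{2/3}$, then $s_l\le2\lambda^{l/2}$. The first bound in (16) gives
$$\lambda^{-l}s_l\operatorname{osc}\zeta_l\lesssim\lambda^{-l/2}\rho\le\sqrt m\,\omega^{2/3}.$$
- If $\lambda^l\le\omega^{2/3}$, then $s_l\le2\omega^{1/3}$. The second bound in (16), with (21), gives
$$\lambda^{-l}s_l\operatorname{osc}\zeta_l\lesssim\omega^{1/3}(\rho X+Z)+\sqrt m\,\omega^{2/3}.$$

Combining these with (20) gives $Z\lesssim\sqrt m\,\omega^{2/3}+\omega^{1/3}Z$. Since $\omega$ is small, $Z\lesssim\sqrt m\,\omega^{2/3}=m^{1/6}\rho^{2/3}$. Now (20) gives $X\lesssim1$, and (21) gives the bound on $\operatorname{osc}\Delta g$. ∎

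### E.2 Proof of Theorem 4.1

By Lemma D.2, for $t\ge L\lambda^{-L}$,

$$|f_{\rm gntk}(v,t)-f_L^*(v)|\le\Gamma\sqrt n\,e^{-\Lambda_0t}=O(\sqrt L\,e^{-cL}).$$

**Part 1.** Apply Theorem 4.3 to each of the $N$ nodes, with $\Lambda=c\lambda^L$, $\Gamma=O(\sqrt L)$, $\varepsilon=L^{-1/4}$ and $\delta=1/m$. The condition on $\gamma$ holds for large $L$. The condition on the width follows from $m/(\log m)^C\ge L^C\lambda^{-4L}$, for a universal $C$ and large $L$. If $C_0$ is large enough, this holds at $m=L^{C_0}\lambda^{-4L}$, where $\log m=O(L)$. By monotonicity it holds for all larger $m$.

**Part 2.** Here $\log m=O(L)$. Put

$$\bar m=\min\{m,\lambda^{-4L}/m\}\ge L^{C_0},\qquad\rho=m^{1/8}\bar m^{1/3}.$$

Then $\omega\le\bar m^{-1/24}$, which is small if $C_0$ is large. By Lemma E.1, there is a universal $C_1\ge0$ such that, for large $L$, both oscillations in that lemma are at most

$$\Psi=L^{C_1}\lambda^Lm^{1/6}\rho^{2/3}=L^{C_1}(m\lambda^{4L})^{1/4}\,\bar m^{2/9}.$$

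By continuity this holds on the closed ball of radius $\rho$. Taking $C_0>36C_1$, we have

$$\Psi\le L^{C_1}\bar m^{-1/36}\to0,\qquad\frac{\rho^2}{\Psi T}=L^{-C_1}\bar m^{1/9}\to\infty,\qquad\gamma\rho\le\lambda^L\rho\le\Psi.\tag{22}$$

Since $f_{\rm gnn}/\psi=\Delta g$, it remains to show that the flow stays in the ball for the claimed time. Suppose it first reaches the boundary at a finite time $t_2$.

Let $\psi_{\rm tr}=(\psi_{u_i})_{i\le n}$. Let $r_0=\langle r,\psi_{\rm tr}\rangle/\|\psi_{\rm tr}\|$, and let $Y_\perp$ be the component of $Y$ orthogonal to $\psi_{\rm tr}$. In the ball, the vector of training predictions is within $O(\Psi)$ of a multiple of $\psi_{\rm tr}$. So for some constant $C_2$,

$$\Big|\tfrac12\|r\|^2-\tfrac12\|Y_\perp\|^2-\tfrac12r_0^2\Big|\le C_2\Psi.\tag{23}$$

The $a$-component of $\theta'$ is $\sum_ir_i\psi_{u_i}\tilde h_L(u_i)-\gamma\Delta a$. We have $\operatorname{osc}\tilde h_L\le\Psi$, and Lemmas B.1 and C.1 give $\|\tilde h_L(o)\|\ge\nu/8$. Hence

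$$\|\theta'\|\ge c|r_0|-O(\Psi).\tag{24}$$

**First phase: fitting the mean.** Let $t_1$ be the first time at which $|r_0|\le\sqrt\Psi$, or $t_2$ if that comes earlier. Before $t_1$, (22) and (24) give $\|\theta'\|\ge c|r_0|/2\ge2\gamma\rho$ for large $L$.

Put $\ell=\frac12\|r\|^2-\frac12\|Y_\perp\|^2+C_2\Psi$. By (23), $r_0^2/2\le\ell\le Cr_0^2$ in this phase. By (3),

$$\ell'=-\langle\theta'+\gamma\Delta,\theta'\rangle\le-\tfrac12\|\theta'\|^2\le-c\sqrt\ell\,\|\theta'\|.$$

The length of the curve up to $t_1$ is therefore $O(\sqrt{\ell(0)})=O(1)$. Since $\rho\to\infty$, we have $t_1<t_2$.

**Second phase: the plateau.** At time $t_1$ we have $r_0^2\le\Psi$ and $\gamma\|\Delta\|^2=O(\gamma)=O(\Psi)$. So (23) gives

$$\mathcal L(\theta(t_1))\le\tfrac12\|Y_\perp\|^2+O(\Psi),\qquad\mathcal L(\theta(t_2))\ge\tfrac12\|Y_\perp\|^2+\tfrac12\gamma\rho^2-O(\Psi).$$

The energy identity in (3) now yields

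$$\int_{t_1}^{t_2}\|\theta'\|^2\,dt+\tfrac12\gamma\rho^2=O(\Psi).\tag{25}$$

By the Cauchy–Schwarz inequality, $(\rho-O(1))^2\le O(\Psi)\,t_2$. With (22), this gives $t_2>T$ for large $L$, which is the first claim.

Equations (25) and (22) also give $\gamma=O(\Psi/\rho^2)<1/T$. So if $\gamma\ge1/T$, there is no finite exit time. In that case $\operatorname{osc}(f_{\rm gnn}(\cdot,t)/\psi)\le\Psi$ for all $t\ge0$. ∎
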